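# Graph Coloring and the Size of Semidefinite Certificates

Claude

*Autonomous unpublished manuscript*

## Abstract

A dual solution to the vector program of Karger, Motwani, and Sudan can certify that a graph is not 3-colorable. Mirka, Smedira, and Williamson observed that a dual solution of high rank certifies that a coloring is unique. We show that both kinds of certificate can exist and yet need exponentially many bits, and that no level of the sum-of-squares hierarchy provides a shorter one.

We construct $n$-vertex graphs with vector chromatic number greater than 3 for which every sum-of-squares refutation of 3-colorability, of any degree, has $2^{\Omega(n^{1/5})}$ bits. Hence there are 3-CNF formulas that have constant-degree sum-of-squares refutations but none of polynomial bit size. Such a separation was previously known for systems of knapsack equations, and the case of CNF formulas had been left open. The same formulas separate degree from bit size in the polynomial calculus over the rationals.

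We also obtain uniquely 3-colorable graphs that have an optimal dual solution of rank $n-2$, although every such solution has a positive eigenvalue below $2^{-2^{\Omega(n^{1/5})}}$.

## 1 Introduction

A *3-coloring* of a graph $G=(V,E)$ gives each vertex one of three colors so that adjacent vertices get different colors. A *vector 3-coloring* gives each vertex $v$ a unit vector $\mathbf w_v$ so that $\mathbf w_u\cdot\mathbf w_v\le -1/2$ on every edge. This relaxation is due to Karger, Motwani, and Sudan [10]. Its *strict* version, with equality on every edge, is feasible exactly when the Lovász number [12] of the complement satisfies $\vartheta(\bar G)\le3$. The dual of the strict program is

$$
\text{maximize } -\operatorname{tr}S\quad\text{subject to}\quad \sum_{u\ne v}S_{uv}\ge1,\quad S\succeq0,\quad S\text{ supported on }G. \tag{D}
$$

Here a matrix is *supported on $G$* if it vanishes at all pairs of distinct nonadjacent vertices.

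Mirka, Smedira, and Williamson [13] use solutions of (D) as certificates. If a 3-colorable graph on $n$ vertices contains a triangle and (D) has an optimal solution of rank $n-2$, then the coloring is unique. For $k$-trees they give an explicit high-rank solution whose entries are small integers over a common denominator. For other graphs they compute ranks numerically, and they ask which graphs have a high-rank solution.

We ask whether such certificates, when they exist, can always be written down. It is natural to allow more general certificates as well. A solution of (D) is a sum-of-squares (SOS) proof of degree two, and one might hope to remove large numbers by raising the degree. The issue matters beyond coloring. The algorithmic use of SOS rests on finding a proof of constant degree in polynomial time whenever one exists [4], and this requires the proof to have polynomially many bits.

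Semidefinite programs can have doubly exponential solutions because of repeated squaring [15]. They can also simulate arithmetic circuits [19], and Bhardwaj, Chen, and Narayanan [1] recently related their exact feasibility to uniqueness in the Max-Cut relaxation. O'Donnell [14] showed that large numbers can be forced in SOS proofs of degree two. Raghavendra and Weitz [17] forced them over $n$ Boolean variables in all degrees up to order $\sqrt n$. Hakoniemi [9] then gave an unsatisfiable Boolean system with refutations of degree two, all of whose refutations have exponential bit size. The last two examples use knapsack equations in many variables. They do not come from CNF formulas, and to our knowledge the CNF case has remained open since [9].

Our main result settles that case, using 3-coloring and its most basic relaxation. We construct $n$-vertex graphs with no vector 3-coloring for which every SOS refutation of 3-colorability has either $2^{\Omega(n^{1/5})}$ monomials or a coefficient of magnitude $2^{2^{\Omega(n^{1/5})}}$ (Theorems 3.1 and 4.1). There is no restriction on the degree. A product construction gives the same conclusion for certificates of unique colorability (Theorem 5.1), and the proof also applies to the polynomial calculus (Theorem 6.1).

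We start from the chain of squared knapsack sums used in [9, 17]. The obvious translation into clauses, by counters, fails: a counter exposes the integrality of a sum, and this leads to a short refutation. We instead witness each equation by a matching between its positive and negative terms. The vector program can count along such a matching. For the lower bound we need a uniformly random bijection between two sets whose common size is not an integer, and whose membership is itself governed by a pseudo-distribution. Substituting real numbers into counting formulas is an idea of Grigoriev [8], developed by Potechin [16]. Our main technical step, Lemma 4.5, proves the positivity needed here by running the random transposition walk formally. Pigeonhole principles were earlier encoded in coloring by Lauria and Nordström [11], and our use of random restrictions to handle all degrees follows [9].

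Section 2 defines the proof system and lists the two known results that we use. Section 3 constructs the graphs, and Section 4 proves the lower bound. Section 5 returns to dual solutions of high rank. Section 6 treats the polynomial calculus and poses some questions.

## 2 Preliminaries

For $v\in V$ and $c\in\{1,2,3\}$, take variables $\xi_{vc}$ and $\bar\xi_{vc}$. The *axioms* of $G$ are the polynomials

$$
\xi_{vc}^2-\xi_{vc},\qquad \xi_{vc}+\bar\xi_{vc}-1,\qquad \xi_{v1}+\xi_{v2}+\xi_{v3}-1,
$$

$$
\bar\xi_{v1}\bar\xi_{v2}\bar\xi_{v3},\qquad \xi_{vc}\xi_{vc'}\ \ (c\ne c'),\qquad \xi_{uc}\xi_{vc}\ \ (uv\in E).
$$

The second line lists the clauses of the usual 3-CNF formula for 3-colorability. The axiom $\xi_{v1}+\xi_{v2}+\xi_{v3}-1$ follows from the others in degree three, and including it only strengthens our lower bounds.

An *SOS refutation* of $G$ is an identity of real polynomials

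$$
-1=\sum_jP_j^2+\sum_A Q_A\,A,
$$

where $A$ ranges over the axioms. Its *degree* is the largest degree of a summand. Its *length* is the total number of monomials in the $P_j$ and $Q_A$, and its *height* is the largest absolute value of their coefficients. A rational refutation written in binary has at least $\max(\text{length},\log_2\text{height})$ bits.

For a symmetric matrix $S$, put $\operatorname{val}(S)=\operatorname{tr}S-\frac12\sum_{u\ne v}S_{uv}$.

**Observation 2.1.** *Let $S\succeq0$ be supported on an $n$-vertex graph $G$, with $\operatorname{val}(S)=-3/2$. Then $G$ has an SOS refutation of degree two, length $O(n^2)$, and height $O(n+n\max|S_{uv}|)$. If $S$ is rational, the refutation can be taken rational.*

*Proof.* The polynomial $\sum_c\sum_{u,v}S_{uv}(\xi_{uc}-\frac13)(\xi_{vc}-\frac13)$ is a sum of $O(n)$ squares. Up to constant multiples of axioms, $\sum_c(\xi_{uc}-\frac13)(\xi_{vc}-\frac13)$ equals $2/3$ if $u=v$ and $-1/3$ if $uv\in E$. So the polynomial reduces to $\frac23\operatorname{val}(S)=-1$. For rational $S$, use an $LDL^T$ factorization and write each pivot as a sum of four rational squares. ∎

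We use the following two results. Write $(a)_j=a(a-1)\cdots(a-j+1)$ and $x_I=\prod_{b\in I}x_b$.

**Fact 2.2** ([5, 2]). *A graph has no vector 3-coloring if and only if some nonnegative symmetric matrix $W$, with nonzero entries only on edges, has $\lambda_{\max}(W)=1$ and $\lambda_{\min}(W)>-1/2$.*

**Fact 2.3** ([8]). *Let $k,n$ be positive integers and let $a$ be real, with $2k\le a\le n-2k$. The linear functional on functions on $\{0,1\}^n$ defined by $x_I\mapsto (a)_{|I|}/(n)_{|I|}$ is nonnegative on squares of polynomials of degree at most $k$.*

## 3 A Graph with No Vector 3-Coloring

In this section we construct, for each $N\ge2$, a graph $G_N$ with the following properties.

**Theorem 3.1.** *The graph $G_N$ is connected, contains a triangle, and has $\Theta(N^5)$ vertices and edges. It has no vector 3-coloring, and it has a rational SOS refutation of degree two.*

Take Boolean *ground variables* $x_{ia}$ for $1\le i,a\le N$. The *literals* of block $i$ are the $x_{ia}$ and their negations $\bar x_{ia}$. Put $Y_i=\sum_a(x_{ia}-\bar x_{ia})$, and consider the following equations, numbered $0,\dots,N$:

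$$
Y_1+Y_1-1=0,\qquad Y_i^2-Y_{i+1}=0\quad(1\le i<N),\qquad Y_N=0. \tag{1}
$$

Expand each left side without collecting or cancelling anything. The result is a signed sum of *terms*, each of which is the constant 1, a literal, or an ordered product of two literals. Different occurrences count as different terms. Let $L_i$ and $R_i$ be the sets of terms with sign $+$ and sign $-$ in equation $i$.

We express (1) by a system with the following Boolean variables:

- a variable $o$, which stands for the constant 1;
- a variable for each literal;
- a variable $t_{\lambda\lambda'}$ for each ordered pair of literals in the same block, which stands for their product;
- two *slots* $\ell^0,\ell^1$ for each term $\ell$;
- a variable $y_{\alpha\beta}$ whenever, for some $i$, $\alpha$ is a slot of a term in $L_i$ and $\beta$ is a slot of a term in $R_i$.

Let $z_\ell$ be the variable of the first three kinds that stands for the term $\ell$. The constraints are:

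- **(C1)** $o=x_{ia}+\bar x_{ia}$.
- **(C2)** $\lambda=t_{\lambda\lambda'}+t_{\lambda\bar\lambda'}$ and $\lambda'=t_{\lambda\lambda'}+t_{\bar\lambda\lambda'}$. Also, any two of $t_{\lambda\lambda'},t_{\lambda\bar\lambda'},t_{\bar\lambda\lambda'},t_{\bar\lambda\bar\lambda'}$ have product zero.
- **(C3)** $z_\ell=\ell^0+\ell^1$.
- **(C4)** $\alpha=\sum_\beta y_{\alpha\beta}$ for each slot $\alpha$ of a positive term, and $\beta=\sum_\alpha y_{\alpha\beta}$ for each slot $\beta$ of a negative term.

Thus each term of value 1 occupies one of its slots, and the occupied positive slots are matched to the occupied negative ones. The second slot is there only for the restriction argument in Section 4.

To turn the system into a graph we use one device. A *link* between ordered pairs of vertices $(p,p')$ and $(q,q')$ consists of four new vertices $b,b',g,h$ and the four triangles

$$
pbg,\qquad p'b'g,\qquad qbh,\qquad q'b'h.
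$$

The graph $G_N$ has a pair of vertices $(p_z,p'_z)$ for each variable $z$. It has the edge $p_op'_o$, completed to a triangle by a new vertex. It also has a *gadget* for each constraint.

- For $z_0=z_1+\dots+z_k$, add vertices $q_0,\dots,q_k$. Link the pair of $z_0$ to $(q_0,q_k)$, and link the pair of $z_j$ to $(q_{j-1},q_j)$ for $1\le j\le k$.
- For $zz'=0$, add vertices $q_1,\dots,q_4$ and the four edges between $\{q_1,q_2\}$ and $\{q_3,q_4\}$. Complete each of these edges to a triangle by a new vertex. Link the pair of $z$ to $(q_1,q_2)$ and the pair of $z'$ to $(q_3,q_4)$.

**Lemma 3.2.** *Take a 0/1 assignment satisfying one constraint. Color the pair of each of its variables $(1,2)$ if the value is 1, and with any two equal colors if the value is 0. This coloring extends to the gadget.*

*Proof.* If both ends of a link are colored $(1,2)$, color $b,b',g,h$ with $2,1,3,3$. If both ends are monochromatic, give $b$ and $b'$ a common color used at neither end. This leaves a color for $g$ and a color for $h$. It therefore suffices to color the vertices $q_j$ so that one of these two cases holds at every link.

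For a sum whose variables are all 0, give all the $q_j$ one color. If instead $z_0=z_j=1$, give $q_0,\dots,q_{j-1}$ color 1 and the others color 2. For a product, color $(q_1,\dots,q_4)$ with $(1,2,3,3)$ if $z=1$, with $(3,3,1,2)$ if $z'=1$, and with $(1,1,2,2)$ otherwise. ∎

**Lemma 3.3.** *Given a vector 3-coloring of $G_N$, put $\mathbf e_z=\mathbf w_{p_z}-\mathbf w_{p'_z}$. Then $\|\mathbf e_o\|^2=3$, each sum constraint gives $\mathbf e_{z_0}=\mathbf e_{z_1}+\dots+\mathbf e_{z_k}$, and each product constraint gives $\mathbf e_z\cdot\mathbf e_{z'}=0$.*

*Proof.* The sum of the three vectors of a triangle has squared norm at most 0. So the sum is zero, and the three inner products equal $-1/2$. Every edge of $G_N$ lies in a triangle, so the vector coloring is strict. In particular $\|\mathbf e_o\|^2=3$.

In a link, the triangles give $\mathbf w_p-\mathbf w_{p'}=\mathbf w_{b'}-\mathbf w_b=\mathbf w_q-\mathbf w_{q'}$. The sum relation now follows by telescoping. The product relation follows from $(\mathbf w_{q_1}-\mathbf w_{q_2})\cdot(\mathbf w_{q_3}-\mathbf w_{q_4})=0$. ∎

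*Proof of Theorem 3.1.* There are $\Theta(N^5)$ variables $y_{\alpha\beta}$, and they dominate the size of the graph. Each gadget is connected, and each variable is joined to $o$ through constraints. So $G_N$ is connected.

Suppose that $G_N$ has a vector 3-coloring. By Lemma 3.3, (C1), and (C2), the vectors of the four variables $t$ in (C2) are orthogonal and sum to $\mathbf e_o$. Hence

$$
\mathbf e_\lambda\cdot\mathbf e_{\lambda'}=\|\mathbf e_{t_{\lambda\lambda'}}\|^2=\mathbf e_{t_{\lambda\lambda'}}\cdot\mathbf e_o .
$$

By (C3) and (C4), $\sum_{\ell\in L_i}\mathbf e_{z_\ell}=\sum_{r\in R_i}\mathbf e_{z_r}$ for each $i$. Take the inner product of these relations with $\mathbf e_o/3$. Writing $\mathbf Y_i=\sum_a(\mathbf e_{x_{ia}}-\mathbf e_{\bar x_{ia}})$ and $\eta_i=\mathbf Y_i\cdot\mathbf e_o/3$, we get

$$
\eta_1=\tfrac12,\qquad \eta_{i+1}=\|\mathbf Y_i\|^2/3\ge\eta_i^2,\qquad \eta_N=0,
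$$

where the inequality is Cauchy–Schwarz. This is a contradiction.

Now take $W$ from Fact 2.2. Let $Z$ be the diagonal matrix of a unit eigenvector of $W$ for the eigenvalue 1. For $\theta$ slightly larger than 2, the matrix $S=Z(I+\theta W)Z$ is positive semidefinite and has $\operatorname{val}(S)=1-\theta/2<0$. Add a small multiple of $I$, round the nonzero entries to nearby rationals, rescale, and apply Observation 2.1. ∎

## 4 The Size of Sum-of-Squares Refutations

Our main result is the following. Put $\kappa=10^{-5}$.

**Theorem 4.1.** *For all large $N$, every SOS refutation of $G_N$ has length at least $2^{\kappa N}$ or height at least $2^{2^{N-3}}$. In particular, if $n$ is the number of vertices of $G_N$, every rational SOS refutation has $2^{\Omega(n^{1/5})}$ bits.*

We first use a random restriction to turn a short refutation into an identity between functions of low degree. We then define a linear functional that almost vanishes on multiples of the axioms, and show that it is almost nonnegative on squares.

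Throughout, $N$ is large, $m=\lfloor N/1000\rfloor$, and $D=10m$. Let $M=\Theta(N^3)$ be the total number of terms.

### 4.1 Restrictions

A *restriction* consists of the following random choices. The choices within each item are independent.

1. Fix each ground variable to 0 with probability $1/4$, fix it to 1 with probability $1/4$, and otherwise leave it *free*.
2. For each term, choose one of its two slots uniformly to be *active*.
3. Give each variable of the system a uniform *rest color*. Its pair will be colored $(1,2)$ when its value is 1, and with the rest color when its value is 0.
4. For each constraint and each assignment satisfying it, choose uniformly a proper extension of this coloring to the gadget. One exists by Lemma 3.2.

Fix a restriction, and let $x$ range over assignments to the free ground variables. Let $u_\ell(x)\in\{0,1\}$ be the value of the term $\ell$. It has degree at most two.

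A *matching* $\mu$ is a set of disjoint pairs from $\bigcup_i L_i\times R_i$. We write $\mu_i$ for its part in $L_i\times R_i$, and $u_\mu$ for the product of $u_\ell$ over the terms that it covers. Let

$$
\Omega=\{(x,\pi):\ \pi\text{ is a matching and }u_\pi(x)=1\}.
$$

On $\Omega$, let $y_\mu$ be the indicator of $\mu\subseteq\pi$. We write $y_{\ell r}$ when $\mu$ is a single pair. For $\ell\in L_i$ and $r\in R_i$, put

$$
\Delta_\ell=u_\ell-\sum_{r'\in R_i}y_{\ell r'},\qquad \Delta_r=u_r-\sum_{\ell'\in L_i}y_{\ell' r}.
$$

These indicate that a term has value 1 but is not covered by $\pi$.

Each point $(x,\pi)$ gives values to all variables of the system. We set $o=1$, and the literals and products take their natural values. The active slot of $\ell$ gets the value $u_\ell$, and the other slot gets 0. We set $y_{\alpha\beta}=1$ exactly when $\alpha$ and $\beta$ are the active slots of a pair in $\pi$.

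The only constraints that fail are those of type (C4) at the active slot of a term with $\Delta=1$. Give the new vertices of their gadgets color 1. Color the rest of the graph as the restriction prescribes, with color 3 on the vertex that completes $p_op'_o$ to a triangle. In this way each $\xi_{vc}$ and $\bar\xi_{vc}$ becomes a 0/1 function on $\Omega$.

**Observation 4.2.** *On $\Omega$, every axiom equals either 0 or $\Delta_\ell$ for some term $\ell$.*

Indeed, only an edge in the gadget of a failed constraint can be monochromatic. Whenever that constraint fails, its variables have the same values, so its gadget has the same colors.

Every function on $\Omega$ can be written as $f=\sum_\mu f_\mu(x)\,y_\mu$. Möbius inversion for each fixed $x$ shows that the products $f_\mu u_\mu$ are determined by $f$. Define

$$
\|f\|=\sum_\mu\max_x|f_\mu(x)u_\mu(x)|.
$$

We say that $f$ has *degree at most $k$* if it has an expansion in which $\deg f_\mu+4|\mu|\le k$ for every $\mu$ that occurs. It has *order at most $j$* if only matchings with $|\mu|\le j$ occur. Since $y_\mu y_\nu$ is either $y_{\mu\cup\nu}$ or 0, the degree is subadditive and the norm is submultiplicative under products.

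**Lemma 4.3.** *For any set of at most $2^{\kappa N}$ monomials in the variables $\xi_{vc},\bar\xi_{vc}$, there is a restriction such that:*

1. *in each block, at most $N/3$ ground variables are fixed to 0 and at most $N/3$ are fixed to 1;*
2. *each of the monomials becomes a function of degree at most $D$ and norm at most $M^m$.*

*Proof.* The first property fails with probability $o(1)$ by a Chernoff bound. We show that a given monomial violates the second with probability at most $2(15/16)^m$. A union bound then finishes the proof.

Assign the new vertices of each (C4) gadget to the slot on the left side of its constraint. Assign the pair of $y_{\alpha\beta}$ to $\alpha$. Call these vertices *outer* and all others *inner*, and split the monomial into an outer and an inner factor.

*The outer factor.* Suppose first that it involves slots of more than $m$ terms. At least $m/2$ of these terms have the same sign. For each of them, select one variable of the monomial whose vertex is assigned to one of its slots. That slot is inactive with probability $1/2$. In that case all variables of its (C4) constraint vanish on $\Omega$, so the vertex has a constant color. This color is uniform, by symmetry among the three colors. Thus the selected variable becomes identically zero with probability at least $1/6$.

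These events are independent, because the (C4) constraints of distinct slots of the same sign have no common variable. So the monomial survives with probability at most $(5/6)^{m/2}\le(15/16)^m$.

Suppose instead that at most $m$ terms are involved. The part belonging to a term $\ell$ depends only on $u_\ell$ and on the partner of $\ell$ in $\pi$, if it has one. So it is a 0/1 combination of $1-u_\ell$, $\Delta_\ell$, and the indicators of single pairs containing $\ell$. It has degree at most 4 and norm at most $M$. The outer factor then has degree at most $4m$ and norm at most $M^m$.

*The inner factor.* Condition on choices 2–4. The color of an inner vertex is then a function of at most two ground variables, so the inner factor is a 2-CNF in the ground variables. We apply the standard argument for such formulas [18].

If there are $m$ nontrivial clauses on disjoint variables, choice 1 falsifies one of them except with probability $(15/16)^m$. Otherwise at most $2m$ variables meet all the clauses. Splitting on their values writes the factor as a sum of at most $4^m$ conjunctions of literals. All of these with at least $6m$ literals vanish, except with probability $4^m(3/4)^{6m}\le(15/16)^m$. In either case the inner factor becomes a 0/1 function of $x$ of degree at most $6m$. ∎

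### 4.2 The Functional

Fix a restriction with property 1 of Lemma 4.3. Put

$$
\varepsilon_i=2^{-2^{i-1}},\qquad \sigma_i=\sum_ax_{ia},\qquad \sigma_i^*=\frac{N+\varepsilon_i}{2}.
$$

Let $n_i$ be the number of free variables in block $i$. Let $a_i$ be $\sigma_i^*$ minus the number of variables of the block that are fixed to 1. Both $a_i$ and $n_i-a_i$ are at least $N/6-1\ge6D$.

Let $\phi$ be the product, over the blocks, of the functionals of Fact 2.3 with parameters $a_i,n_i$. For every function $h$ of $x$,

$$
\phi(h^2)\ge0\quad\text{if }\deg h\le3D, \tag{2}
$$

because a tensor product of positive semidefinite forms is positive semidefinite. Moreover, if $\deg h\le6D$ and $P$ is a polynomial of degree at most two, then

$$
\phi\big(P(\sigma_1,\dots,\sigma_N)\,h\big)=P(\sigma^*_1,\dots,\sigma^*_N)\,\phi(h),\qquad |\phi(h)|\le3^{N^2}\max|h|. \tag{3}
$$

For the identity, let $I$ be a set of $j<n_i$ free variables of block $i$. Multiplying $x_I$ by the sum of the free variables of that block multiplies its $\phi$-value by $j+(n_i-j)\frac{a_i-j}{n_i-j}=a_i$. Apply this twice. For the inequality, the coefficient of $x_I$ in $h$ has absolute value at most $2^{|I|}\max|h|$, and $0\le\phi(x_I)\le1$ when $|I|\le6D$.

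Let $U_i=\sum_{\ell\in L_i}u_\ell$ and $V_i=\sum_{r\in R_i}u_r$. These are polynomials of degree at most two in the $\sigma_j$. For example, when $1\le i<N$,

$$
U_i=\sigma_i^2+(N-\sigma_i)^2+N-\sigma_{i+1},\qquad V_i=2\sigma_i(N-\sigma_i)+\sigma_{i+1}.
$$

Let $s_i$ be the value of $U_i$ at $\sigma^*$. Then $s_i\ge N/2$ for all $i$. At $\sigma^*$ we have $Y_i=\varepsilon_i$, which satisfies every equation of (1) except the last. So the value of $V_i$ at $\sigma^*$ is $s_i$ for $i<N$, and it is $s_N-\varepsilon_N$ for $i=N$.

A uniform bijection between two sets of size $s$ contains $j$ given disjoint pairs with probability $1/(s)_j$. Accordingly, for $f$ of degree at most $6D$, we define

$$
\tilde{\mathbb E}f=\sum_\mu\frac{\phi(f_\mu u_\mu)}{[\mu]},\qquad [\mu]=\prod_i(s_i)_{|\mu_i|}\ge1.
$$

This is well defined and linear, and $\tilde{\mathbb E}1=1$. Put $\delta=3^{N^2}\varepsilon_N$.

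A *swap* $\tau$ is a transposition of two terms $\ell,\ell'$ in the same set $L_i$. It acts on $\Omega$ by exchanging $\ell$ and $\ell'$ in $\pi$ when $u_\ell=u_{\ell'}=1$, and by doing nothing otherwise. Write $f^\tau=f\circ\tau$. Functions of $x$ are unchanged, and

$$
y_\mu-y_\mu^\tau=u_\ell u_{\ell'}(y_\mu-y_{\tau\mu}), \tag{4}
$$

where $\tau\mu$ is $\mu$ with $\ell$ and $\ell'$ exchanged.

**Lemma 4.4.** *Let $f$ have degree at most $5D$. Then:*

1. *$\tilde{\mathbb E}((U_i-s_i)f)=0$ for every $i$, and $\tilde{\mathbb E}(\Delta_rf)=0$ for every negative term $r$;*
2. *$|\tilde{\mathbb E}(\Delta_\ell f)|\le\delta\|f\|$ for every positive term $\ell$;*
3. *$\tilde{\mathbb E}f^\tau=\tilde{\mathbb E}f$ for every swap $\tau$.*

*Proof.* It suffices to treat $f=h(x)y_\mu$. The first identity follows from (3).

Let $r\in R_i$. If $\mu$ covers $r$, then $\Delta_ry_\mu=0$. Otherwise, summing over the terms of $L_i$ that $\mu$ does not cover gives

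$$
\tilde{\mathbb E}(\Delta_rhy_\mu)=\frac{\phi(hu_ru_\mu)}{[\mu]}-\frac{\phi\big(hu_ru_\mu(U_i-|\mu_i|)\big)}{[\mu](s_i-|\mu_i|)}=\frac{\phi\big(hu_ru_\mu(s_i-U_i)\big)}{[\mu](s_i-|\mu_i|)}=0 .
$$

For $\ell\in L_i$ the same calculation has $V_i$ in place of $U_i$. The last numerator is then 0 if $i<N$, and it is $\varepsilon_N\phi(hu_\ell u_\mu)$ if $i=N$. The denominator is at least 1, so (3) gives the second claim.

The third claim follows from (4), because $u_\ell u_{\ell'}u_\mu=u_\ell u_{\ell'}u_{\tau\mu}$ and $[\mu]=[\tau\mu]$. ∎

### 4.3 Positivity

For a genuine random bijection, the variance of a function is the integral of its Dirichlet form along the random transposition walk. The next proof carries out this computation with the real parameters $s_i$. It gives an induction because the Dirichlet form is a sum of squares of lower order.

**Lemma 4.5.** *If $f$ has degree at most $D$, then $\tilde{\mathbb E}f^2\ge-M^{2D}\delta\|f\|^2$.*

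*Proof.* Let $d=\lfloor D/4\rfloor$. We prove the following by induction on $j=0,\dots,d$. If $f$ has degree at most $D$ and order at most $j$, and $\nu$ is a matching with $|\nu|\le2(d-j)$, then

$$
\tilde{\mathbb E}(y_\nu f^2)\ge-M^{5j}\delta\|f\|^2. \tag{5}
$$

The lemma follows from the case $j=d$, $\nu=\emptyset$. Since $y_\nu$ has degree at most $2D$, every use of Lemma 4.4 below stays within degree $5D$.

If $j=0$, then $f$ is a function of $x$, and (2) gives

$$
\tilde{\mathbb E}(y_\nu f^2)=\phi\big((u_\nu f)^2\big)/[\nu]\ge0. \tag{6}
$$

Let $j\ge1$. Replace each summand $f_\mu y_\mu$ of $f$ by $f_\mu u_{\mu\cap\nu}y_{\mu\setminus\nu}$ if $\mu\cup\nu$ is a matching, and by 0 otherwise. This preserves $y_\nu f$ and does not increase the degree, order, or norm. So we may assume that no $\mu$ in the expansion of $f$ shares a term with $\nu$. From now on, $\tau$ ranges over the swaps of two terms not covered by $\nu$. These swaps fix $y_\nu$.

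*Step 1: the sum over swaps.* Let $\mu$ share no term with $\nu$. We compute $y_\nu\sum_\tau(y_\mu-y_\mu^\tau)$ from (4). A swap with neither term covered by $\mu$ contributes 0. A swap with both terms covered by $\mu$ contributes $y_\nu(y_\mu-y_{\tau\mu})$. Call such a swap *internal*.

For $e=(\ell,r)\in\mu_i$, the swaps of $\ell$ with terms $\ell'$ not covered by $\mu$ contribute

$$
\begin{aligned}
&y_\nu\sum_{\ell'}\big(u_{\ell'}y_\mu-u_\ell\, y_{\mu-e}\,y_{\ell'r}\big)\\
&\qquad=y_\nu\Big[(U_i-|\nu_i|-|\mu_i|)\,y_\mu-u_\ell\, y_{\mu-e}\,(u_r-\Delta_r-y_{\ell r})\Big].
\end{aligned}
$$

Here we used that $y_\nu y_{\mu-e}y_{\ell''r}=0$ when $\ell''$ is covered by $\nu$ or by $\mu-e$.

By Lemma 4.4, multiples of $U_i-s_i$ and of $\Delta_r$ vanish under $\tilde{\mathbb E}$. Up to such multiples, the whole sum is

$$
y_\nu\Big[k(\mu)\,y_\mu+\sum_{\tau\text{ internal}}(y_\mu-y_{\tau\mu})+\sum_{e\in\mu}(y_\mu-u_e\,y_{\mu-e})\Big], \tag{7}
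$$

where $u_e=u_\ell u_r$ for $e=(\ell,r)$, and

$$
k(\mu)=\sum_i|\mu_i|\,(s_i-|\nu_i|-|\mu_i|).
$$

Note that $k(\mu)\ge1$ when $1\le|\mu|\le d$.

*Step 2: the walk.* Consider the following continuous-time Markov chain on matchings. From $\mu$ it jumps at rate 1 to each $\tau\mu$ with $\tau$ internal, it jumps at rate 1 to each $\mu-e$, and it dies at rate $k(\mu)$. Let $p_t(\mu,\mu')$ be its transition probabilities, and put

$$
F_t=\sum_{\mu,\mu'}p_t(\mu,\mu')\,f_\mu u_\mu\,y_{\mu'} .
$$

Then $F_0=f$. The chain never covers a new term, so $u_\mu y_{\mu'}$ has degree at most $4|\mu|$. Thus $F_t$ has degree at most $D$ and order at most $j$, and its matchings share no term with $\nu$.

Let $F_t^+$ be the part of $F_t$ with $\mu'\neq\emptyset$. The death rate is at least 1 away from the absorbing state $\emptyset$, so

$$
\|F_t^+\|\le e^{-t}\|f\|. \tag{8}
$$

Consequently $F_t$ converges to a function $F_\infty$ of order 0 and degree at most $D$.

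We have $u_\mu u_e=u_\mu$ for every pair $e$ in a matching reachable from $\mu$. The forward equation of the chain and (7) therefore show that $-y_\nu\frac{d}{dt}F_t$ equals $y_\nu\sum_\tau(F_t-F_t^\tau)$, up to the multiples discarded in Step 1. Using Lemma 4.4, we obtain

$$
-\frac{d}{dt}\tilde{\mathbb E}(y_\nu F_t^2)=2\sum_\tau\tilde{\mathbb E}\big(y_\nu F_t(F_t-F_t^\tau)\big)=\sum_\tau\tilde{\mathbb E}\big(y_\nu(F_t-F_t^\tau)^2\big). \tag{9}
$$

*Step 3: lowering the order.* Fix $t$ and a swap $\tau$ of $\ell$ and $\ell'$. Put $g=F_t-F_t^\tau$. By (4), $g=u_\ell u_{\ell'}g$ and $\|g\|\le2\|F_t^+\|$. Multiply $y_\nu g^2$ by

$$
u_\ell u_{\ell'}=\sum_{r,r'}y_{\ell r}y_{\ell'r'}+\Delta_\ell u_{\ell'}+\Delta_{\ell'}\sum_ry_{\ell r}.
$$

By Lemma 4.4, the last two summands together contribute at least $-4(M+1)\delta\|F_t^+\|^2$ to $\tilde{\mathbb E}(y_\nu g^2)$.

Each nonzero product $y_\nu y_{\ell r}y_{\ell'r'}$ equals $y_{\nu'}$ for a matching $\nu'$ with $|\nu'|=|\nu|+2$. Write $F_t=\sum_\mu c_\mu y_\mu$. Only the matchings $\mu$ that cover $\ell$ or $\ell'$ contribute to $g$. For such a $\mu$, let $\mu^-$ be obtained by deleting the pairs that contain $\ell$ or $\ell'$. Each of $y_{\nu'}y_\mu$ and $y_{\nu'}y_{\tau\mu}$ is either 0 or $y_{\nu'}u_{\mu\setminus\mu^-}y_{\mu^-}$. Hence $y_{\nu'}g=y_{\nu'}h$, where

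$$
h=\sum_{\mu\ne\mu^-}\theta_\mu\,c_\mu\,u_{\mu\setminus\mu^-}\,y_{\mu^-},\qquad\theta_\mu\in\{0,1,-1\}.
$$

This function has degree at most $D$, order at most $j-1$, and norm at most $\|F_t^+\|$. So the induction hypothesis applies to $\tilde{\mathbb E}(y_{\nu'}g^2)=\tilde{\mathbb E}(y_{\nu'}h^2)$. Summing over at most $M^2$ pairs $r,r'$ gives

$$
\tilde{\mathbb E}(y_\nu g^2)\ge-\big(M^{5j-3}+4M+4\big)\,\delta\,\|F_t^+\|^2 .
$$

There are at most $M^2/2$ swaps. Integrating (9) over $t\ge0$ and using (8), we get

$$
\tilde{\mathbb E}(y_\nu f^2)\ge\tilde{\mathbb E}(y_\nu F_\infty^2)-\frac{M^2}{4}\big(M^{5j-3}+4M+4\big)\,\delta\,\|f\|^2 .
$$

The first term on the right is nonnegative by (6), and (5) follows. ∎

We can now prove the main result.

*Proof of Theorem 4.1.* Take a refutation of length $K<2^{\kappa N}$ and height $B$. Apply Lemma 4.3 to the monomials of all the $P_j$ and $Q_A$. These polynomials become functions of degree at most $D$ whose norms sum to at most $KBM^m$.

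Apply $\tilde{\mathbb E}$ to the refutation. Lemma 4.5 bounds the squares, and Observation 4.2 and Lemma 4.4 bound the other summands. We obtain

$$
-1\ge-M^{2D}\delta\,(KBM^m)^2-\delta\,KBM^m .
$$

Since $\delta=3^{N^2}2^{-2^{N-1}}$, this gives $\max(B,B^2)\ge2^{2^{N-1}-O(N^2)}$. Hence $B\ge2^{2^{N-3}}$ for large $N$. ∎

**Corollary 4.6.** *There are 3-CNF formulas with $\Theta(n)$ variables and clauses that have SOS refutations of degree three, but whose rational SOS refutations all have $2^{\Omega(n^{1/5})}$ bits.*

*Proof.* Take the coloring formula of $G_N$. In the refutation of Theorem 3.1, the axioms $\xi_{v1}+\xi_{v2}+\xi_{v3}-1$ have constant multipliers. So they can be eliminated in degree three. The lower bound is Theorem 4.1. ∎

## 5 Dual Solutions of High Rank

We now return to the certificates of [13]. A 3-coloring defines a *reference solution* $X$, with $X_{uv}=1$ when $u$ and $v$ have the same color and $X_{uv}=-1/2$ otherwise. It is positive semidefinite, and it has rank two when all three colors occur.

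If $S$ is feasible for (D), then $\operatorname{val}(S)=S\bullet X\ge0$, so $\operatorname{tr}S\ge1/2$. When the graph contains a triangle, this bound is attained. Every optimal $S$ then has $\operatorname{val}(S)=0$ and $SX=0$.

**Theorem 5.1.** *For all large $N$ there is a uniquely 3-colorable graph $H$ on $n=\Theta(N^5)$ vertices, containing a triangle, with the following properties.*

1. *(D) has an optimal solution of rank $n-2$.*
2. *For two vertices $p,q$ of the same color, every rational SOS refutation of $H+pq$ has $2^{\Omega(n^{1/5})}$ bits.*
3. *Every optimal solution of (D) of rank $n-2$ has a positive eigenvalue at most $2^{-2^{N-4}}$. If it is rational, it has $2^{\Omega(n^{1/5})}$ bits.*

The second property says that SOS has no short proof that $p$ and $q$ always receive the same color. We use the product $K_3\times G_N$. Greenwell and Lovász [7] used such products to obtain uniquely colorable graphs, and Godsil et al. [6] studied their vector colorings. The first part of the proof is a special case of the latter analysis.

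*Proof.* Let $H$ have vertices $(c,v)$ for $c\in\{1,2,3\}$ and $v\in V(G_N)$. Join $(c,u)$ to $(c',v)$ when $c\ne c'$ and $uv\in E(G_N)$. The first coordinate is a 3-coloring, and $H$ contains a triangle.

Take $W$ from Fact 2.2 for $G_N$. After a small perturbation and rescaling, $W$ is positive on every edge. Since $G_N$ is connected, the eigenvalue 1 is simple and has a positive eigenvector. Scale this vector to squared norm $1/6$, and let $Z$ be its diagonal matrix. With $J$ the $3\times3$ all-ones matrix, put

$$
S=(I\otimes Z)\big(I+(J-I)\otimes W\big)(I\otimes Z).
$$

Each eigenvalue $\lambda$ of $W$ gives the middle factor the eigenvalue $1+2\lambda>0$ once and the eigenvalue $1-\lambda\ge0$ twice. So $S$ is positive semidefinite of rank $n-2$. It is supported on $H$, its trace is $1/2$, and its off-diagonal entries sum to 1. This proves the first property. Every reference solution has range $\ker S$, and this range determines the color classes. So $H$ is uniquely 3-colorable.

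Choose an edge $uv$ of $G_N$, and put $p=(1,u)$ and $q=(1,v)$. The second coordinate is a homomorphism from $H+pq$ to $G_N$. Substituting variables along it maps axioms to axioms. It therefore turns a refutation of $H+pq$ of length $K$ and height $B$ into a refutation of $G_N$ of length at most $K$ and height at most $KB$. By Theorem 4.1,

$$
K\ge2^{\kappa N}\qquad\text{or}\qquad B\ge2^{2^{N-3}-\kappa N}. \tag{10}
$$

This proves the second property.

Finally, let $S$ be any optimal solution of rank $n-2$, and let $\gamma$ be its least positive eigenvalue. Let $b$ be the vector with entry 1 at $p$, entry $-1$ at $q$, and zeros elsewhere. The kernel of $S$ is the range of the reference solution, so it is orthogonal to $b$. Hence

$$
S'=S/\gamma-bb^T/2\succeq0 .
$$

The matrix $S'$ is supported on $H+pq$, has $\operatorname{val}(S')=-3/2$, and has entries of absolute value at most $1/\gamma$. Observation 2.1 gives a refutation of length $O(n^2)$ and height $O(n/\gamma)$. By (10), $\gamma\le2^{-2^{N-4}}$.

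If $S$ is rational with common denominator $\rho$, the positive eigenvalues of $\rho S$ are at most $\rho$, and their product is a positive integer. So $\gamma\ge\rho^{-n}$, and $\log_2\rho\ge2^{N-4}/n$. ∎

In particular, every optimal dual solution for $H$ is within $2^{-2^{N-4}}$ of a matrix of rank less than $n-2$. Thresholding eigenvalues at polynomially many bits of precision can therefore give the wrong answer to the rank question of [13].

## 6 Further Consequences and Open Questions

### 6.1 The Polynomial Calculus

A *polynomial calculus* refutation [3] is a sequence of polynomials ending in 1. Each line is an axiom, a linear combination $aP+bQ$ of two earlier lines, or an earlier line multiplied by a variable. Its bit size counts the lines and the scalars. Hakoniemi's separation [9] covers this system too, and ours extends it to CNF formulas.

**Theorem 6.1.** *Over $\mathbb Q$, the coloring formula of $G_N$ has a polynomial calculus refutation of constant degree with polynomially many monomials. For large $N$, every polynomial calculus refutation of it has at least $2^{\kappa N}$ bits.*

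*Proof.* For the upper bound, put $\xi_v=(\xi_{v1},\xi_{v2},\xi_{v3})$, $\mathbf e_z=\xi_{p_z}-\xi_{p'_z}$, and $\hat z=\mathbf e_z\cdot\mathbf e_o/2$. By completeness of the calculus, an identity that holds for all 3-colorings of a subgraph of bounded size can be derived in constant degree. This gives $\hat o=1$ and the relation $\xi_p-\xi_{p'}=\xi_q-\xi_{q'}$ for each link. Telescoping then gives all the sum constraints for the $\hat z$.

Completeness also gives $\hat t_{\lambda\lambda'}=\hat\lambda\hat\lambda'$. Indeed, a 3-colored 4-cycle has a monochromatic pair of opposite vertices. So in any coloring, at most one of the four vectors $\mathbf e_t$ in (C2) is nonzero, and their sum is $\mathbf e_o$.

We thus derive the equations (1) for $\hat Y_i=\sum_a(\hat x_{ia}-\hat{\bar x}_{ia})$. Multiplying $\hat Y_i-\varepsilon_i$ by $\hat Y_i+\varepsilon_i$ and using equation $i$ gives $\hat Y_{i+1}-\varepsilon_{i+1}$. The last equation then gives the nonzero constant $\varepsilon_N$.

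For the lower bound, suppose that a refutation has $k<2^{\kappa N}$ bits. Apply Lemma 4.3 to all its monomials. Every axiom $A$ has $\tilde{\mathbb E}A^2\le\delta$. On $\Omega$, for any variable $\xi$,

$$
(aP+bQ)^2=2a^2P^2+2b^2Q^2-(aP-bQ)^2,\qquad(\xi P)^2=P^2-(P-\xi P)^2 .
$$

The subtracted squares are squares of linear combinations of lines. By Lemma 4.5, each has $\tilde{\mathbb E}$-value at least $-2^{O(N^2+k)}\varepsilon_N$. There are at most $k$ lines, and the scalars have absolute value at most $2^k$. By induction, every line $P$ satisfies $\tilde{\mathbb E}P^2\le2^{O(N^2+k^2)}\varepsilon_N<1$. This is false for the last line. ∎

### 6.2 Open Questions

Our exponent $1/5$ is smaller than the exponent $1/2$ known for knapsack systems, and we do not expect it to be optimal. Can a graph with no vector 3-coloring require SOS refutations of $2^{\Omega(n)}$ bits?

Our graphs are not planar, whereas planar graphs are the main concern of [13]. We do not know whether Theorem 5.1 holds for planar graphs, or for graphs of bounded Colin de Verdière number.

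Finally, we have not characterized the graphs that have a dual solution of high rank. Theorem 5.1 shows that no characterization can supply a polynomial-size rational dual matrix in every case, or even a polynomial-size SOS proof of uniqueness. The large numbers in our examples do have small arithmetic circuits. Is there always a dual certificate that can be described succinctly in this way?
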